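# EXACT RATES OF INCREMENTAL KERNEL REGRESSION FOR STREAMING DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel method for block-wise streaming data is incremental if it discounts its current model and adds a kernel expansion on the new block, so that old coefficients are never refitted. We determine the best learning exponent that such a method can sustain, whatever rule produces the new coefficients. For Sobolev kernels with capacity exponent $\alpha$, targets of regularity $\beta$ and block sizes $n_s\sim s^p$, the exact rate is the minimax rate plus $(\sum_{s\le t}n_s^{1/\alpha})^{-2\beta}$. Hence growing blocks are necessary for optimal learning precisely when $2\beta+\alpha<1$. The obstruction holds for each individual target, even if the algorithm knows the distribution and the future of the stream. For linear update rules we find a slower exact rate, which is optimal only if each block is as large as the effective dimension. Both rates are attained, up to logarithmic factors, by averaging local kernel ridge estimators fitted to suitably modified responses.

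**Keywords.** Learning theory; streaming data; incremental algorithms; kernel ridge regression; lower bounds; inverse theorems.

**AMS subject classifications.** 68T05; 68Q32; 68W27; 62G08.

## 1. Introduction

Many data sets are never complete. They arrive in blocks, and a usable model is needed after every block. Refitting on the whole history is expensive, so one would like to process each block once and leave its contribution alone afterwards. This paper determines how much accuracy that costs in kernel regression.

Let $X$ be a compact metric space and $\rho$ a distribution on $X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho$. Let $K$ be a Mercer kernel, $K_x=K(x,\cdot)$, and $H_K$ its reproducing kernel Hilbert space. The kernel ridge regression (KRR) estimator on a sample $D$ is

$$f_{D,\lambda}=\arg\min_{f\in H_K}\Big\{\frac1{|D|}\sum_{(x,y)\in D}(f(x)-y)^2+\lambda\|f\|_K^2\Big\}.$$

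At time $t$ we receive a block $D_t=\{(x_{t,i},y_{t,i})\}_{i=1}^{n_t}$. All observations are drawn independently from $\rho$, and $N_t=\sum_{s\le t}n_s$. Zheng, Sun and Wu [23] introduced the average estimator BSD-AKRR,

$$F_t=\frac{N_{t-1}}{N_t}F_{t-1}+\frac{n_t}{N_t}f_{D_t,\lambda_t}.\tag{1.1}$$

They obtained the capacity-independent optimal rate for blocks that grow fast enough, and gave an example of inconsistency for blocks of equal size. They also suggested that the need for growth is inherent in block-wise processing. Their example concerns one algorithm, however, and online gradient descent is consistent with blocks of size one. The question left open is whether small blocks cost accuracy for *every* algorithm of this kind, and how large the blocks then have to be.

The expansion stored by (1.1) already determines all past observations, so the restriction that matters is on what is refitted. We call an algorithm *incremental* if

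$$F_0=0,\qquad F_t=a_tF_{t-1}+g_t,\qquad 0\le a_t\le1,\quad g_t\in\mathcal V_t:=\operatorname{span}\{K_{x_{t,i}}:i\le n_t\}.\tag{1.2}$$

The choice of $a_t$ and $g_t$ is unrestricted. This covers (1.1), online and mini-batch gradient descent with any loss and with adaptive step sizes, proximal updates, and any amount of further training on the current block.

We call an incremental algorithm *linear* if $a_t$ is deterministic and the coefficient vector of $g_t$ is

$$\mathbf c_t=\mathbf A_t\big(y_{t,i}-b_tF_{t-1}(x_{t,i})\big)_{i=1}^{n_t}.\tag{1.3}$$

Here $b_t\in[0,1]$ is deterministic and the real matrix $\mathbf A_t$ is an arbitrary measurable function of the Gram matrix of $D_t$. Averages of spectral algorithms have $b_t=0$. Least squares gradient and proximal methods have $b_t=1$.

Our contributions are the following.

(i) We prove an inverse theorem for all incremental algorithms. It shows that their progress is limited by $\Lambda_t=\sum_{s\le t}n_s^{1/\alpha}$, where $\alpha$ is the capacity exponent of the kernel.

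(ii) We show that this limit is attained. This gives the exact rate of incremental learning and the exact growth of the blocks needed for the minimax rate.

(iii) We do the same for linear algorithms, with and without averaging of the iterates.

Section 2 states the results and compares them with the literature. Section 3 studies a single block. The upper bounds are proved in Section 4. Section 5 contains the lower bounds and a discussion of momentum, Gaussian kernels and streams of known length.

## 2. Assumptions and main results

Write $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$ for the norm and inner product of $L^2_{\rho_X}$. Let $Lf=\int K_xf(x)\,d\rho_X(x)$ be the integral operator, and suppose that $\rho_X$ has full support. Then $\|f\|_\rho=\|L^{1/2}f\|_K$ is a norm on $H_K$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of time, and $a\sim b$ means $a\lesssim b\lesssim a$. Throughout, the block sizes are deterministic and $n_t\sim t^p$ for some $p\ge0$. Thus

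$$N_t\sim t^{p+1},\qquad \Lambda_t=\sum_{s\le t}n_s^{1/\alpha}\sim t^q,\qquad q=1+p/\alpha .$$

ASSUMPTION 2.1. *There holds $|y|\le M$ almost surely, and $f_\rho=L^\beta g_\rho$ with $\|g_\rho\|_\rho\le M$ and $0<\beta\le1$.*

Let $\mathcal P_\beta$ be the set of such distributions with the given marginal. The *risk* of an algorithm at time $t$ is $\sup_{\rho\in\mathcal P_\beta}\mathbf E\|F_t-f_\rho\|_\rho^2$. Our upper bounds use a standard uniform capacity condition; see [3, 13].

ASSUMPTION 2.2. *For some $0<\alpha\le1$ and all $\lambda>0$, $\ \sup_x\langle K_x,(L+\lambda)^{-1}K_x\rangle_K\le C_0\lambda^{-\alpha}$.*

Every kernel satisfies this with $\alpha=1$. Our lower bounds hold for all periodic Sobolev kernels in dimension at least two.

ASSUMPTION 2.3. *The marginal is uniform on $X=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and*

$$K(x,x')=\sum_{k\in\mathbb Z^d}\mu_ke^{2\pi ik\cdot(x-x')},\qquad \mu_k=\mu_{-k}\sim(1+|k|)^{-d/\alpha},\qquad 0<\alpha<1.$$

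Assumption 2.3 implies Assumption 2.2. Under it, $H_K$ is the Sobolev space of order $d/(2\alpha)$, the source condition means Sobolev smoothness $\beta d/\alpha$, and the minimax rate is $N_t^{-2\beta/(2\beta+\alpha)}$.

THEOREM 2.1. *Under Assumption 2.3, let $F_t$ satisfy (1.2), where $a_t$ and $g_t$ may depend on $\rho$ and on the entire stream. If $\mathbf E\|F_t-f_\rho\|_\rho^2=O(\Lambda_t^{-2\beta})$ for some $0<\beta\le\frac12$, then $f_\rho$ lies in the range of $L^{\beta'}$ for every $0\le\beta'<\beta$.*

So the limit applies to each rough target separately, even without noise. To state its sharpness, we call $r_t$ the *exact rate* of a class of algorithms if both of the following hold.

- Under Assumption 2.2, some member of the class has risk $O(r_t\log^Ct)$ for a constant $C$.
- Under Assumption 2.3, no member has risk $O(r_tt^{-\varepsilon})$ for any $\varepsilon>0$.

THEOREM 2.2. *The exact rate of incremental algorithms is*

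$$N_t^{-\frac{2\beta}{2\beta+\alpha}}+\Lambda_t^{-2\beta}.\tag{2.1}$$

THEOREM 2.3. *(a) The exact rate of linear incremental algorithms is*

$$N_t^{-\frac{2\beta}{2\beta+\alpha}}+\Lambda_t^{-\frac{2\beta}{2\beta+1}}.\tag{2.2}$$

*(b) Consider the algorithms that report at time $t$ a deterministic convex combination of the iterates $F_0,\dots,F_t$ of a linear incremental algorithm with bounded risk. Their exact rate is (2.1).*

Comparing the two terms in each rate answers the question about block growth.

COROLLARY 2.1. *Under Assumption 2.3, some incremental algorithm attains the minimax rate up to logarithmic factors if and only if*

$$p\ge p_0:=\frac{\alpha}{2\beta}(1-2\beta-\alpha)_+ .$$

*Some linear incremental algorithm does so if and only if $p\ge p_1:=\frac{\alpha}{2\beta}$.*

The condition $p\ge p_1$ says that $n_t\gtrsim N_t^{\alpha/(2\beta+\alpha)}$, which is the effective dimension of the whole problem. As an example, take $d=3$, a kernel of Sobolev order 6 and a target of order 1. The minimax rate is $N_t^{-2/5}$, and the thresholds are $p_0=7/8$ and $p_1=3/2$. With blocks of equal size the best incremental rate is $N_t^{-1/6}$ and the best linear rate is $N_t^{-1/7}$.

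All upper bounds come from one modification of (1.1). Let $T_0$ be a large power of two and $F_t=0$ for $t\le T_0$. Divide the remaining time into epochs $T<t\le2T$, with $T=T_0,2T_0,\dots$. In each epoch put

$$n=\min_{T<t\le2T}n_t,\qquad \tau=\log^2T,\qquad\delta=\tau/T,\qquad\lambda_0=(\tau/n)^{1/\alpha}.$$

Choose a global regularization parameter $\nu\ge\delta\lambda_0$, and let $\lambda=\nu\vee\lambda_0$ and $\omega=\lambda/\nu$. Let $f_t$ be the KRR estimator with parameter $\lambda$ on the first $n$ inputs of $D_t$, fitted to the responses $\tilde y_{t,i}$ below, and update by

$$\tilde y_{t,i}=F_{t-1}(x_{t,i})+\omega\big(y_{t,i}-F_{t-1}(x_{t,i})\big),\qquad F_t=(1-\delta)F_{t-1}+\delta f_t.\tag{2.3}$$

When a block is too small to support the parameter $\nu$, the algorithm regularizes it more strongly and compensates by amplifying the residuals. Our choices of $\nu$ use $\alpha$ and $\beta$. For $p>p_1$ they give $\omega=1$, and (2.3) is a weighted average of ordinary local KRR estimators. Among linear algorithms, therefore, feedback from the current model does not lower the critical growth exponent.

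### 2.1. Connections and comparisons with online and distributed learning

In [23] the rate $N_t^{-2\beta/(2\beta+1)}$ was proved for $\beta>\frac16$ and $p\ge\frac4{6\beta-1}$. Theorem 2.3 gives this rate, up to logarithms, for all $0<\beta\le1$ and $p\ge0$. It gives a strictly faster one whenever $\alpha<1$ and $p>0$. For distributed regression, sufficient local sample sizes are given in [6, 7, 15, 22], and necessary ones for averaged KRR in [8]. There the total sample size is known and the blocks do not interact.

For blocks of size one, the rate $N^{-2\beta/(2\beta+1)}$ is familiar from online gradient descent [16, 20]. Averaging the iterates gives $N^{-2\beta/(2\beta+\alpha)}+N^{-2\beta}$; see [2] and the horizon-free analysis in [9]. Problems with $2\beta+\alpha<1$ are called hard, and they have been treated by multiple passes over all the data [13] or by momentum [21].

The lower bounds we know of concern particular recursions. Constant step sizes are treated target by target in [1], and limitations of the last iterate are shown in [4]. Li et al. [5] prove the barrier $N^{-2\beta/(2\beta+1)}$ for nonincreasing horizon-independent step sizes in a continuous-time model of gradient descent. Theorem 2.1 shows that the boundary $2\beta+\alpha=1$ is forced by the form (1.2) alone. To our knowledge, both this and the dependence on the block sizes in (2.1) and (2.2) are new.

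Several of our tools have precedents. Deriving inverse theorems from Bernstein inequalities is classical in kernel approximation [10, 14], where the centers are assumed to be well separated. We need a version for random centers that can be summed along a stream. The update (2.3) is related to mini-batch proximal methods [19], to the recentered regularization of [15], and to the regularization paths of [16]. The use of the Sherman–Morrison formula and operator convexity in Lemma 3.1 is in the spirit of [12].

## 3. Error bounds for local estimators

We first estimate the mean and variance of a local KRR estimator under Assumption 2.2. Let $\kappa^2=\sup_xK(x,x)$ and $\hat L=\frac1n\sum_{i\le n}K_{x_i}\otimes K_{x_i}$. Operator inequalities refer to $H_K$.

LEMMA 3.1. *There is a constant $c=c(\alpha,C_0,\kappa)\in(0,1]$ such that, whenever $n\ge C_0\lambda^{-\alpha}$,*

$$\mathbf E(\hat L+\lambda)^{-1}=(\tilde L+\lambda)^{-1}\quad\text{for an operator $\tilde L$ with}\quad cL\le\tilde L\le L.$$

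*Proof.* The identity defines $\tilde L$, and operator convexity of the inverse gives $\tilde L\le L$. For the lower bound let $s_j=c(j/n)^{1/\alpha}$ and $\Theta_j=\sup_x\langle K_x,(\lambda+s_jL)^{-1}K_x\rangle_K$. For a fixed operator $B\ge\lambda+s_jL$ and $x\sim\rho_X$, the Sherman–Morrison formula gives

$$\mathbf E\Big(B+\frac1nK_x\otimes K_x\Big)^{-1}\le B^{-1}-\frac{B^{-1}LB^{-1}}{n+\Theta_j}\le\Big(B+\frac L{n+\Theta_j}\Big)^{-1}.\tag{3.1}$$

We claim that $s_{j+1}-s_j\le(n+\Theta_j)^{-1}$ for $0\le j<n$ if $c$ is small. For $j=0$ this follows from $n+\Theta_0\le(1+\kappa^2C_0^{-1/\alpha})n^{1/\alpha}$. For $j\ge1$, Assumption 2.2 gives $n+\Theta_j\le2ns_j^{\alpha-1}$, while the mean value theorem gives $s_{j+1}-s_j\le2^{1/\alpha-1}c^\alpha s_j^{1-\alpha}/(\alpha n)$. This proves the claim.

Now apply (3.1) for $j=0,\dots,n-1$ in turn, with $x=x_{j+1}$ and $B=\lambda+s_jL+\frac1n\sum_{i>j+1}K_{x_i}\otimes K_{x_i}$. The result is $\mathbf E(\hat L+\lambda)^{-1}\le(cL+\lambda)^{-1}$. ∎

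We record three consequences. For a bounded Borel function $\varphi$ and $u\in H_K$,

$$\|\varphi(\tilde L)u\|_\rho\lesssim\|\tilde L^{1/2}\varphi(\tilde L)u\|_K\le\|\varphi\|_\infty\|u\|_\rho.\tag{3.2}$$

Hence $\varphi(\tilde L)$ extends to the closure $\overline{H_K}$ of $H_K$ in $L^2_{\rho_X}$.

Next, if the responses have conditional mean $u\in\overline{H_K}$, then the KRR estimator $\hat f$ satisfies

$$\mathbf E\hat f=\tilde L(\tilde L+\lambda)^{-1}u.\tag{3.3}$$

For $u\in H_K$ this is Lemma 3.1, and both sides are continuous in $u$ with respect to $\|\cdot\|_\rho$.

Finally, cutting the spectrum of $L$ at $\nu$ gives $f_\rho=f'+Lu$ with $\|f'\|_\rho\le M\nu^\beta$ and $\|u\|_\rho\le M\nu^{\beta-1}$. Since $\|L^{1/2}(\tilde L+\nu)^{-1}L^{1/2}\|\le1/c$,

$$\|\nu(\tilde L+\nu)^{-1}f_\rho\|_\rho\lesssim\nu^\beta.\tag{3.4}$$

The next lemma is the Bernstein inequality with intrinsic dimension [17, Theorem 7.7.1]; see [11] for Hilbert spaces. It is applied to centered summands whose norm is at most $C_0\mu^{-\alpha}$ and whose second moment is at most $C_0\mu^{-\alpha}L(L+\mu)^{-1}$.

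LEMMA 3.2. *Let $Z_\mu=\|(L+\mu)^{-1/2}(\hat L-L)(L+\mu)^{-1/2}\|$. For $\mu>0$ and $s\ge1$,*

$$\mathbf P\Big\{Z_\mu>C\Big(\sqrt{\tfrac s{n\mu^\alpha}}+\tfrac s{n\mu^\alpha}\Big)\Big\}\le C(1+\mu^{-\alpha})e^{-s}.$$

PROPOSITION 3.1. *Let $n,\tau,\lambda,\nu$ be as in (2.3), and put $\theta=1/(n\lambda^\alpha)\le1/\tau$. Let $\hat f$ be the KRR estimator from $n$ independent copies of $(x,\tilde y)$, where $x\sim\rho_X$ and $\mathbf E\tilde y^2<\infty$. Put $\xi=\hat f-\mathbf E\hat f$, $u(x)=\mathbf E[\tilde y|x]$ and $u_\lambda=(L+\lambda)^{-1}Lu$. Then*

$$\mathbf E\|(L+\lambda)^{1/2}\xi\|_K^2\lesssim\theta\,\mathbf E(\tilde y-u_\lambda(x))^2\le\theta\,\mathbf E\tilde y^2,\tag{3.5}$$

$$\lambda^2\,\mathbf E\|(L+\nu)^{-1/2}\xi\|_K^2\lesssim\frac\tau{n\nu^\alpha}\mathbf E\tilde y^2.\tag{3.6}$$

*Proof.* Let $\mathcal G$ be the event that $Z_\lambda\le\frac12$ and $Z_\nu\le C(1+\tau/(n\nu^\alpha))$. Replacing one input by an independent copy changes $Z_\mu$ by at most $C_0/(n\mu^\alpha)$. Apply Lemma 3.2 with $s$ a small multiple of $\tau$. It follows that, even conditionally on any one observation, the probability of $\mathcal G^c$ is smaller than every power of $1/T$. The quantities $n$, $1/\lambda$ and $1/\nu$ are bounded by powers of $T$.

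We have $\hat f-u_\lambda=(\hat L+\lambda)^{-1}(L+\lambda)^{1/2}\frac1n\sum_i\zeta_i$, where

$$\zeta_i=(L+\lambda)^{-1/2}\big[(\tilde y_i-u_\lambda(x_i))K_{x_i}-\lambda u_\lambda\big].$$

These variables are independent and centered, and $\mathbf E\|\zeta_i\|_K^2\le C_0\lambda^{-\alpha}\mathbf E(\tilde y-u_\lambda(x))^2$. The norm of $(L+\lambda)^{1/2}(\hat L+\lambda)^{-1}(L+\lambda)^{1/2}$ is at most 2 on $\mathcal G$ and at most $1+\kappa^2/\lambda$ always. On $\mathcal G^c$ use $\|\frac1n\sum\zeta_i\|_K^2\le\frac1n\sum\|\zeta_i\|_K^2$ and condition on the $i$-th observation. This bounds the second moment about $u_\lambda$, and (3.5) follows.

If $\lambda=\nu$, then (3.6) follows from (3.5). Otherwise $\tau/(n\nu^\alpha)>1$. We have $\lambda\hat f=\frac1n\sum(\tilde y_i-\hat f(x_i))K_{x_i}$ and $\sum(\tilde y_i-\hat f(x_i))^2\le\sum\tilde y_i^2$. Therefore

$$\lambda^2\|(L+\nu)^{-1/2}\hat f\|_K^2\le(1+Z_\nu)\frac1n\sum_i\tilde y_i^2 .$$

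Since $Z_\nu\le\kappa^2/\nu$ always, the same splitting gives (3.6). ∎

We now turn to what an *arbitrary* element of $\mathcal V_t$ can do, under Assumption 2.3. Fix $\varepsilon,Q>0$ and let $T$ be large. Constants may depend on $\varepsilon$ and $Q$. For $t\le T$, let $S$ be the least power of two with $S\ge t$, and put

$$\bar n_t=\max_{s\le S}n_s\sim t^p,\qquad J_t=\bar n_tT^\varepsilon,\qquad h_t=J_t^{-1/d}.$$

From here on, $\hat u(k)$ denotes the $k$-th Fourier coefficient of $u$.

LEMMA 3.3. *For each $t\le T$ there is an event $\Omega_t$, depending on the inputs $x_i=x_{t,i}$, with $\mathbf P(\Omega_t^c)\le T^{-Q}$. On it there are smooth real functions $\ell_i$ with $\ell_i(x_l)=\delta_{il}$ and numbers $W_i\le T^C$ such that*

$$\mathbf E[W_i^21_{\Omega_t}\mid x_i]\lesssim1,\tag{3.7}$$

$$|\hat\ell_i(k)|\lesssim W_iJ_t^{-1}(1+h_t|k|)^{-s}\quad\text{for each fixed }s>0,\tag{3.8}$$

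$$\Big\|L^{-s}\sum_iz_i\ell_i\Big\|_\rho^2\lesssim J_t^{2s/\alpha-1}\sum_iz_i^2W_i^2\quad\text{for }0\le s\le1,\ z\in\mathbb R^{n_t}.\tag{3.9}$$

*Proof.* Write $h=h_t$. Let $\Omega_t$ be the event that no ball of radius $h$ contains more than $k_0$ inputs and that any two inputs are at distance at least $T^{-k_1}$. Its complement has probability at most $n_t(CT^{-\varepsilon})^{k_0}+Cn_t^2T^{-dk_1}$. This is at most $T^{-Q}$ for suitable constants $k_0,k_1$.

Take a smooth $\chi$ supported in the open unit ball with $\chi(0)=1$. In local coordinates around $x_i$, set

$$\ell_i(x)=\chi\Big(\frac{x-x_i}h\Big)\prod_{l\ne i,\ |x_l-x_i|<h}\frac{(x-x_l)\cdot(x_i-x_l)}{|x_i-x_l|^2},\qquad W_i=\prod_{l\ne i}\Big(1\vee\frac h{|x_i-x_l|}\Big).$$

Then $\ell_i(x_l)=\delta_{il}$. On $\Omega_t$ the first product has fewer than $k_0$ factors. So $W_i\le T^{k_0k_1}$, and the derivatives of $\ell_i$ of order $j$ are $O(W_ih^{-j})$. Integration by parts gives (3.8).

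Each point lies in at most $k_0$ of the supports. Hence the squared Sobolev norm of order $j$ of $\sum z_i\ell_i$ is $O(h^{d-2j}\sum z_i^2W_i^2)$. By interpolation this holds for real $j\ge0$, and $j=sd/\alpha$ gives (3.9).

Finally, by independence and because $d\ge2$,

$$\mathbf E[W_i^21_{\Omega_t}\mid x_i]\le\Big(1+\int_{T^{-k_1}\le|x|\le h}\frac{h^2}{|x|^2}\,dx\Big)^{n_t}\le\exp(Cn_th^d\log T)\lesssim1.\qquad∎$$

The next result is our Bernstein inequality. It says that every function in $\mathcal V_t$ is nearly orthogonal to a given function of high frequency.

PROPOSITION 3.2. *Let $\psi$ be deterministic with $\|\psi\|_\rho=1$ and $\|L\psi\|_\rho\le\nu$. For each $t\le T$ there is a random function $u_t$ such that $\langle g,\psi\rangle_\rho=\langle g,u_t\rangle_\rho$ for all $g\in\mathcal V_t$, and*

$$\mathbf E\|L^su_t\|_\rho^2\lesssim\nu^2J_t^{2(1-s)/\alpha}+T^{-Q},\qquad0\le s\le1.$$

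*Proof.* Put $u_t=L^{-1}\sum_i(L\psi)(x_i)\ell_i$ on $\Omega_t$, and $u_t=\psi$ otherwise. Then $\langle K_{x_l},u_t\rangle_\rho=(Lu_t)(x_l)=(L\psi)(x_l)=\langle K_{x_l},\psi\rangle_\rho$. The estimate follows from (3.9), (3.7) and $n_t\le J_t$. ∎

## 4. Learning rates of the average estimator

This section proves the upper bounds under Assumptions 2.1 and 2.2. Put $\eta=\delta\omega$. The condition $\nu\ge\delta\lambda_0$ gives $\eta\le1$. Since $\eta\theta=\delta\lambda^{1-\alpha}/(n\nu)$, we have

$$\eta\theta\le\frac1\tau\qquad\text{and}\qquad\eta\theta\lesssim\tau^{1/\alpha}\Big(\frac1{N_T\nu^\alpha}+\frac1{\Lambda_T\nu}\Big).\tag{4.1}$$

We run (2.3) in one of two modes. In the first we use the observed responses and set $G_T=f_\rho$ and $\sigma=M$. In the second, during the epoch $(T,2T]$ we replace $y_{t,i}$ by $G_T(x_{t,i})$, where $G_T\in H_K$ is computed from $D_1,\dots,D_T$, and we set $\sigma=0$.

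PROPOSITION 4.1. *Suppose that $r_T\lesssim r_{2T}$ and that in every epoch*

$$\nu^{2\beta}+\mathbf E\|G_T-f_\rho\|_\rho^2+\sigma^2\eta\theta\log T\le r_T .$$

*Then $\mathbf E\|F_t-f_\rho\|_\rho^2\lesssim r_T$ for $T<t\le2T$.*

*Proof.* Fix an epoch. Let $e_t=F_t-G_T$, and let $\xi_t$ be $f_t$ minus its conditional mean given the past. Given the past, $\tilde y$ has conditional mean $u=G_T-(\omega-1)e_{t-1}$ and conditional variance at most $\omega^2\sigma^2$. By (3.3),

$$e_t=(I-B)e_{t-1}-B\nu(\tilde L+\nu)^{-1}G_T+\delta\xi_t,\qquad B=\eta(\tilde L+\nu)(\tilde L+\lambda)^{-1},$$

and $\delta\le B\le1$. Hence, for $1\le j\le T$,

$$e_{T+j}=(I-B)^je_T-\big(I-(I-B)^j\big)\nu(\tilde L+\nu)^{-1}G_T+\delta\sum_{i=1}^j(I-B)^{j-i}\xi_{T+i}.\tag{4.2}$$

By (3.2) and (3.4), the second term has mean square $O(r_T)$.

For the third term, note that $\lambda^{2\beta}\le\omega^2\nu^{2\beta}$. Applying (3.5) conditionally on the past gives

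$$\mathbf E\|(L+\lambda)^{1/2}\xi_t\|_K^2\lesssim\theta\big(\omega^2\sigma^2+\mathbf E\|\lambda(L+\lambda)^{-1}u\|_\rho^2\big)\lesssim\theta\omega^2\big(\sigma^2+\mathbf E\|e_{t-1}\|_\rho^2+r_T\big).$$

In particular $E:=\max_{T\le t\le2T}\mathbf E\|e_t\|_\rho^2$ is finite. Moreover $\tilde L\le\eta^{-1}B(\tilde L+\lambda)$, and $s(1-s)^{2k}\le1/(k+1)$ on $[0,1]$. Thus

$$\|(I-B)^k\xi\|_\rho^2\lesssim\frac{\|(L+\lambda)^{1/2}\xi\|_K^2}{\eta(k+1)}.$$

The $\xi_t$ are martingale differences and $\delta^2\omega^2/\eta=\eta$. So (4.2) and (4.1) yield

$$\mathbf E\|e_{T+j}\|_\rho^2\lesssim(1-\delta)^{2j}\,\mathbf E\|e_T\|_\rho^2+r_T+\frac E{\log T}.$$

For large $T_0$ this implies $E\lesssim\mathbf E\|e_T\|_\rho^2+r_T$. Taking $j=T$ then gives

$$\mathbf E\|F_{2T}-f_\rho\|_\rho^2\lesssim\frac{\mathbf E\|F_T-f_\rho\|_\rho^2}{\log T}+r_T .$$

Induction over the epochs, together with the bound on $E$, finishes the proof. ∎

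*Proof.* **(Upper bound in Theorem 2.3(a).)** In the first mode, (2.3) has the form (1.3) with $a_t=1-\delta$ and $b_t=1-1/\omega$. Take

$$\nu=N_T^{-1/(2\beta+\alpha)}\vee\Lambda_T^{-1/(2\beta+1)}.$$

For large $T$ this exceeds $\delta\lambda_0\sim\tau^{1+1/\alpha}/\Lambda_T$. Proposition 4.1 and (4.1) give (2.2) up to a power of $\log T$. ∎

*Proof.* **(Upper bound in Theorem 2.3(b).)** Use the first mode with

$$\nu=N_T^{-1/(2\beta+\alpha)}\vee\delta\lambda_0.\tag{4.3}$$

Proposition 4.1 with constant $r_T$ shows that the risk of $F_t$ is bounded. In particular $\mathbf E\tilde y_{t,i}^2\lesssim\omega^2$.

Let $\bar F_T=\frac2T\sum_{T/2<j\le T}F_{T+j}$, and average (4.2) over these $j$. The first term has mean square $O(e^{-\tau})$ and the second $O(\nu^{2\beta})$. The third is $\frac{2\delta}T\sum_{i\le T}P_i\xi_{T+i}$, where each $P_i$ is a function of $\tilde L$ with $0\le P_i\le B^{-1}$. For $s\ge0$ we have $s(s+\lambda)^2/(s+\nu)^2\le2s+2\lambda^2/(s+\nu)$. Lemma 3.1 therefore gives

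$$\|P_i\xi\|_\rho^2\lesssim\eta^{-2}\big(\|L^{1/2}\xi\|_K^2+\lambda^2\|(L+\nu)^{-1/2}\xi\|_K^2\big).$$

By (3.5) and (3.6), the third term has mean square $O(\tau/(Tn\nu^\alpha))$. Hence

$$\mathbf E\|\bar F_T-f_\rho\|_\rho^2\lesssim\nu^{2\beta}+\frac\tau{N_T\nu^\alpha},\tag{4.4}$$

which is (2.1) up to a power of $\log T$. It remains to report $\bar F_T$ during the next epoch. ∎

*Proof.* **(Upper bound in Theorem 2.2.)** Run the preceding algorithm as an auxiliary computation. Report the iterates of a second copy of (2.3), run in the second mode with the parameter (4.3), $G_{T_0}=0$ and $G_T=\bar F_{T/2}$ afterwards. The reported sequence satisfies (1.2). Since $\sigma=0$, Proposition 4.1 and (4.4) give (2.1) up to a power of $\log T$. ∎

## 5. Incremental algorithms are suboptimal for slowly growing data blocks

We work under Assumption 2.3, with the notation of Lemma 3.3.

*Proof.* **(Proof of Theorem 2.1.)** Suppose that $f_\rho$ lies in the range of $L^s$ for some $0\le s<\beta$. This is always true for $s=0$. We show that $s$ can be increased.

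Let $\nu=T^{-q}$, and let $f^{\nu}$ be the projection of $f_\rho$ on the eigenspaces of $L$ with eigenvalue at most $\nu$. We may assume $f^\nu\ne0$. Apply Proposition 3.2 to $\psi=f^\nu/\|f^\nu\|_\rho$ with $Q=2q+2$. Put $e_t=F_t-f_\rho$ and $\pi_t=a_{t+1}\cdots a_T\in[0,1]$. Then

$$\langle F_T,\psi\rangle_\rho=\sum_{t\le T}\pi_t\langle g_t,u_t\rangle_\rho,\qquad g_t=e_t-a_te_{t-1}+(1-a_t)f_\rho .$$

The sum $\sum_t\pi_t(1-a_t)$ telescopes and is at most 1. Hence, for every realization of the stream,

$$\|f^\nu\|_\rho\le\|e_T\|_\rho+\sum_{t\le T}\big(\|e_t\|_\rho+\|e_{t-1}\|_\rho\big)\|u_t\|_\rho+\Big(\sum_{t\le T}\langle f_\rho,u_t\rangle_\rho^2\Big)^{1/2}.$$

Take expectations, using the Cauchy–Schwarz inequality, $J_t^{1/\alpha}\sim t^{q-1}T^{\varepsilon/\alpha}$ and $|\langle f_\rho,u_t\rangle_\rho|\lesssim\|L^su_t\|_\rho$. We obtain

$$\begin{aligned}\|f^\nu\|_\rho&\lesssim T^{-q\beta}+T^{\varepsilon/\alpha}\nu\Big(\sum_{t\le T}t^{-q\beta+q-1}+T^{\frac12+(q-1)(1-s)}\Big)\\&\lesssim T^{\varepsilon/\alpha}\big(\nu^\beta+\nu^{\,s+(\frac12-s)/q}\big).\end{aligned}$$

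Here $\varepsilon$ is arbitrary. Summing over dyadic $T$ shows that $f_\rho$ lies in the range of $L^{\beta'}$ for every $\beta'<\beta\wedge(s+(\frac12-s)/q)$.

Let $s^*$ be the supremum of the admissible $s$. Then $s^*\ge\beta\wedge(s^*+(\frac12-s^*)/q)$. Since $\beta\le\frac12$, this forces $s^*=\beta$. ∎

We also need the classical fact that every estimator based on $N$ observations has risk $\gtrsim N^{-2\beta/(2\beta+\alpha)}$. It follows from Assouad's lemma [18, Chapter 2] with responses $\pm M$. The regression functions are $ch^r\sum_j\pm\chi((x-z_j)/h)$, with disjoint supports, $r=\beta d/\alpha$ and $h\sim N^{-1/(2r+d)}$. This settles the lower bounds whenever the first term of (2.1) or (2.2) dominates.

*Proof.* **(Lower bound in Theorem 2.2.)** It remains to treat $p<p_0$. Then $\beta<\frac12$ and (2.1) is of order $\Lambda_t^{-2\beta}$. If some algorithm were polynomially faster, Theorem 2.1 would put every regression function of $\mathcal P_\beta$ in the range of $L^{\beta'}$ for some $\beta'>\beta$. This is false for

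$$f_\rho(x)=c\sum_{i\ge1}i^{-1}2^{-i\beta d/\alpha}\cos(2\pi2^ix^{(1)}),\qquad y=f_\rho(x),$$

where $x^{(1)}$ is the first coordinate. For small $c$ this distribution belongs to $\mathcal P_\beta$. ∎

For linear algorithms we must also account for the noise that accumulates over time.

LEMMA 5.1. *Let $I$ be an interval of at most $T$ integers. Suppose that $a_t\in[0,1]$, $z_t\ge0$, $v_{t-1}\ge0$ and $v_t\ge(a_t-z_t)_+^2v_{t-1}+z_t^2$ for $t\in I$. Then*

$$\sum_Iz_t\le\frac14+\sum_I(1-a_t)+16(1+\log T)\sum_Iv_t .$$

*Proof.* Let $\Delta_t=z_t+1-a_t$. Starting from the right, cut $I$ into pieces $P=[s,s']$, each as long as possible subject to $\sum_{s<t\le s'}\Delta_t\le\frac12$. For $t\in P$ we have $v_t\ge\frac14\sum_{s\le i\le t}z_i^2$. So $Z=\sum_Pz_i$ satisfies

$$Z^2\le(1+\log T)\sum_{i\in P}(s'-i+1)z_i^2\le4(1+\log T)\sum_Pv_t .$$

If $Z\ge\frac14$, then $Z\le4Z^2\le16(1+\log T)\sum_Pv_t$. If $Z<\frac14$ and $P$ is not the leftmost piece, then $\sum_P\Delta_t>\frac12$, and hence $Z<\sum_P(1-a_t)$. Summing over the pieces proves the lemma. ∎

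*Proof.* **(Lower bounds in Theorem 2.3.)** Consider a linear algorithm with risk $O(t^{-\gamma})$, where $\gamma\ge0$. Let $\phi_k=(e^{2\pi ik\cdot x_{t,l}})_{l\le n_t}$, so that $\hat g_t(k)=\mu_k\phi_k^*\mathbf c_t$. Define

$$m_t(k)=\mu_k\mathbf E[\phi_k^*\mathbf A_t\phi_k],\qquad z_t(k)=\mu_k\big(\bar n_t\,\mathbf E|\phi_k^*\mathbf A_t|^2\big)^{1/2}\ge|m_t(k)|.$$

*Step 1: noise and signal at one frequency.* First let $y=\pm M$ be a fair sign independent of $x$, and put $v_t(k)=\bar n_tM^{-2}\mathbf E|\hat F_t(k)|^2$. The responses of $D_t$ contribute exactly $z_t(k)^2$ to $v_t(k)$, so $z_t(k)$ is finite. A common translation of the inputs preserves their law and $\mathbf A_t$. Hence $\mathbf E[\phi_k^*\mathbf A_t\phi_j]=0$ for $j\ne k$. The conditional mean of $\hat F_t(k)$ given the past is therefore $(a_t-b_tm_t(k))\hat F_{t-1}(k)$. Since $\bar n_t$ is nondecreasing, Jensen's inequality and Parseval's identity give

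$$v_t(k)\ge(a_t-z_t(k))_+^2v_{t-1}(k)+z_t(k)^2,\qquad\sum_kv_t(k)\lesssim\bar n_tt^{-\gamma}.\tag{5.1}$$

Next let $y=f_\rho(x)=c\mu_j^\beta\cos(2\pi j\cdot x)$ with $j\neq0$. Then $\mathbf E\hat F_t(j)=\Gamma_t(j)\hat f_\rho(j)$, where $\Gamma_0=0$ and $\Gamma_t=(a_t-b_tm_t)\Gamma_{t-1}+m_t$. The risk is at least a constant times $\mu_j^{2\beta}|1-\Gamma_t(j)|^2$. In particular $|\Gamma_t(j)|\lesssim\mu_j^{-\beta}$. For $t_0\le t\le T$ and $\Sigma(j)=\sum_{t_0<s\le T}|m_s(j)|$, the recursion gives

$$|\Gamma_t(j)|\le e^{\Sigma(j)}\Big(e^{-\sum_{t_0<s\le t}(1-a_s)}|\Gamma_{t_0}(j)|+\Sigma(j)\Big).\tag{5.2}$$

*Step 2: progress at high frequencies forces noise at low frequencies.* Let $\nu^{-\alpha}\ge J_T$, $R=\nu^{-\alpha/d}$ and $\mathcal B=\{j:R<|j|_\infty\le2R\}$. Thus $\mu_j\sim\nu$ on $\mathcal B$. Put $w_t(k)=(1+h_t|k|)^{-d-1}$, so that $\sum_kw_t(k)\lesssim J_t$. We claim that, for $t\le T$,

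$$\frac1{|\mathcal B|}\sum_{j\in\mathcal B}|m_t(j)|\lesssim\nu J_t^{1/\alpha-1}\sum_kw_t(k)z_t(k)+T^{-2}.\tag{5.3}$$

For suitable deterministic phases $s_j$, the left side is at most $C\nu\,\mathbf E|\operatorname{tr}(\mathbf A_t\Psi)|$, where $\Psi=|\mathcal B|^{-1}\sum_{\mathcal B}s_j\phi_j\phi_j^*$. Take $Q=p+4$. By (5.1) we have $z_t(j)\lesssim T^{p/2}$, so the event $\Omega_t^c$ contributes $O(T^{-2})$.

The norm of $\Psi$ is at most a constant times that of $R^{-d}\sum_{j\in\mathbb Z^d}e^{-\pi|j|^2/R^2}\phi_j\phi_j^*$. By Poisson summation this matrix has entries $\sum_{k\in\mathbb Z^d}e^{-\pi R^2|x_i-x_l+k|^2}$. Since $1/R\le h_t$, its row sums are bounded on $\Omega_t$. Hence $\|\Psi\|\lesssim1$ there.

On $\Omega_t$, the relation $\ell_i(x_l)=\delta_{il}$ says that the identity matrix equals $\sum_k\psi_k\phi_k^*$, with $\psi_k=(\overline{\hat\ell_i(k)})_i$. Therefore

$$|\operatorname{tr}(\mathbf A_t\Psi)|=\Big|\sum_k\phi_k^*\mathbf A_t\Psi\psi_k\Big|\lesssim\sum_k|\phi_k^*\mathbf A_t|\,|\psi_k| .$$

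By (3.7), (3.8) and the Cauchy–Schwarz inequality, the $k$-th term has expectation over $\Omega_t$ at most $C\mu_k^{-1}z_t(k)J_t^{-1}(1+h_t|k|)^{-s}$. Finally $\mu_k^{-1}\lesssim J_t^{1/\alpha}(1+h_t|k|)^{d/\alpha}$. The choice $s=d/\alpha+d+1$ proves (5.3).

*Step 3: part (b).* Here $\gamma=0$. By (5.1), $\sum_kw_t(k)z_t(k)\lesssim(J_t\bar n_t)^{1/2}\le J_t$. Take $t_0=0$ and $\nu=T^{-q-2\varepsilon/\alpha}$. Summing (5.3) over $t\le T$ shows that some $j\in\mathcal B$ has $\Sigma(j)=o(1)$. By (5.2), $\max_{t\le T}|\Gamma_t(j)|=o(1)$. Every deterministic convex combination of $F_0,\dots,F_T$ thus has risk $\gtrsim\nu^{2\beta}$. Since $\varepsilon$ is arbitrary, (b) follows.

*Step 4: part (a).* It remains to treat $p<p_1$. Let $t_0\ge0$ be the largest integer with $\sum_{t_0<t\le T}(1-a_t)\ge\log^2T$, and $t_0=0$ if there is none. In both cases this sum is at most $1+\log^2T$.

Split $(t_0,T]$ into its intersections $I$ with the dyadic intervals $(S/2,S]$. On each of them $J_t$ and $w_t$ are constant. Apply Lemma 5.1 at every frequency and use (5.1) to get

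$$\sum_{t\in I}J_t^{-1}\sum_kw_t(k)z_t(k)\lesssim(1+S^{1-\gamma})\log^2T .$$

By (5.3),

$$\frac1{|\mathcal B|}\sum_{j\in\mathcal B}\Sigma(j)\lesssim\nu\,T^{(p+\varepsilon)/\alpha+(1-\gamma)_+}\log^3T+T^{-1}.$$

This tends to zero for $\nu=T^{-(p+2\varepsilon)/\alpha-(1-\gamma)_+}$. In (5.2) with $t=T$, either $\Gamma_{t_0}=0$, or $|\Gamma_{t_0}(j)|\lesssim\nu^{-\beta}$ is multiplied by at most $e^{-\log^2T}$. So $\Gamma_T(j)=o(1)$ for some $j\in\mathcal B$, and hence $T^{-\gamma}\gtrsim\nu^{2\beta}$. Letting $\varepsilon\to0$ gives

$$\gamma\le2\beta\big(p/\alpha+(1-\gamma)_+\big).$$

Since $2\beta p/\alpha<1$, this forces $\gamma<1$ and then $\gamma\le2\beta q/(2\beta+1)$, as required. ∎

### 5.1. Momentum, Gaussian kernels and streams of known length

Momentum methods do not have the form (1.2), and we do not determine their exact rate. The next result shows that they cannot remove the need for growth on all problems. It allows any reweighting or refitting that keeps the contribution of each block polynomially bounded.

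PROPOSITION 5.1. *Suppose that $F_T=\sum_{t\le T}g_{T,t}$ with $g_{T,t}\in\mathcal V_t$ and $\mathbf E\|g_{T,t}\|_\rho^2\lesssim T^{2\vartheta}$ for some $\vartheta\ge0$, uniformly over the distributions considered. Let $\varepsilon'>0$.*

*(a) Under Assumption 2.3 and for $\beta<1$, the risk is $\gtrsim T^{-2\beta(q+\vartheta)/(1-\beta)-\varepsilon'}$.*

*(b) For the periodic Gaussian kernel $\mu_k=e^{-\varsigma|k|^2}$, $\varsigma>0$, and the uniform marginal, the worst mean squared error over noiseless targets in the unit ball of $C^r$ is $\gtrsim n_T^{-2r/d}T^{-\varepsilon'}$.*

*Proof.* (a) Let $\nu^{1-\beta}=T^{-q-\vartheta-2\varepsilon/\alpha}$ and $f_\rho=c\nu^\beta\psi$, where $\psi$ is a normalized cosine with eigenvalue of order $\nu$. Proposition 3.2 with large $Q$ gives $\mathbf E|\langle F_T,\psi\rangle_\rho|\lesssim\nu T^{q+\vartheta+\varepsilon/\alpha}=o(\nu^\beta)$. The risk is therefore $\gtrsim\nu^{2\beta}$.

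(b) The functions $\ell_i$ and the bound (3.8) do not involve the kernel. Let $R=T^\varepsilon/h_T$. For $g=\sum c_lK_{x_l}\in\mathcal V_t$ we have $|\hat g(k)|\le\mu_k\|\mathbf c\|_1$, and on $\Omega_t$ also $c_i=\sum_k\overline{\hat\ell_i(k)}\,\hat g(k)/\mu_k$. By (3.8) with large $s$, $\sum_i\sum_{|k|>R}|\hat\ell_i(k)|\le\frac12$. Hence $\|\mathbf c\|_1\le T^Ce^{\varsigma R^2}\|g\|_\rho$ on $\Omega_t$.

For $2R\le|j|\le3R$ it follows that $|\hat g(j)|\le T^Ce^{-3\varsigma R^2}\|g\|_\rho$ on $\Omega_t$. Off $\Omega_t$ we use $|\hat g(j)|\le\|g\|_\rho$. For large $Q$ this gives $\mathbf E|\hat F_T(j)|=o(R^{-r})$. The target $cR^{-r}\cos(2\pi j\cdot x)$ then has error $\gtrsim R^{-2r}$. In both parts, take $\varepsilon$ small. ∎

Any recursion $F_t=F_{t-1}+a_t(F_{t-1}-F_{t-2})+g_t$ with $|a_t|\le1$, $g_t\in\mathcal V_t$, zero initial values and bounded risk satisfies the hypothesis with $\vartheta=1$. With blocks of equal size it therefore misses the minimax rate when $5\beta+2\alpha<1$. For the Gaussian kernel and blocks of equal size, no method covered by the proposition has any polynomial rate over a class of finite smoothness.

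Our last result concerns the difference between streaming and distributed learning emphasized in [23]. The second term in (2.1) is caused entirely by the demand for a good model at all times.

PROPOSITION 5.2. *Under Assumption 2.3, let $n_t=1$ and let the final time $T$ be known. Some incremental algorithm with $a_t=1$ has risk $O(T^{-2\beta/(2\beta+\alpha)})$ at time $T$.*

*Proof.* During the first half of the stream keep $F_t=0$ and compute the truncated Fourier series estimator $G$, which has the stated risk. Then steer $F_t$ towards $G$ by the backward recursion of linear-quadratic control.

Let $P_s=(I+sL^2)^{-1}$ and

$$S(s)=\langle K_x,P_sK_x\rangle_\rho=\sum_k\frac{\mu_k^2}{1+s\mu_k^2}\lesssim(1+s)^{\alpha/2-1}.$$

Define $s_0=0$ and $s_{j+1}=s_j+1/S(s_j)$, so that $s_j\gtrsim j^{2/\alpha}$. At time $t=T-j$ choose the new coefficient to minimize $\langle e_t,P_{s_j}e_t\rangle_\rho$, where $e_t=F_t-G$. The conditional mean of the minimum is

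$$\Big\langle e_{t-1},\Big(P_{s_j}-\frac{L^2P_{s_j}^2}{S(s_j)}\Big)e_{t-1}\Big\rangle_\rho\le\langle e_{t-1},P_{s_{j+1}}e_{t-1}\rangle_\rho .$$

Iterating over the second half of the stream gives

$$\mathbf E\|F_T-G\|_\rho^2\le\mathbf E\langle G,P_{s_{\lfloor T/2\rfloor}}G\rangle_\rho\lesssim\mathbf E\|G-f_\rho\|_\rho^2+T^{-2\beta/\alpha}.\qquad∎$$

## REFERENCES

[1] R. Berthier, F. Bach, and P. Gaillard, *Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model*, Adv. Neural Inf. Process. Syst., 33, 2020.

[2] A. Dieuleveut and F. Bach, *Nonparametric stochastic approximation with large step-sizes*, Ann. Statist., 44(4):1363–1399, 2016.

[3] S. Fischer and I. Steinwart, *Sobolev norm learning rates for regularized least-squares algorithms*, J. Mach. Learn. Res., 21(205):1–38, 2020.

[4] R. Ge, S.M. Kakade, R. Kidambi, and P. Netrapalli, *The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares*, Adv. Neural Inf. Process. Syst., 32, 2019.

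[5] B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng, and L. Wu, *Optimal learning rate schedules under functional scaling laws: Power decay and warmup–stable–decay*, Conference on Learning Theory, 2026. arXiv:2602.06797.

[6] J. Lin and V. Cevher, *Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms*, J. Mach. Learn. Res., 21(147):1–63, 2020.

[7] S.B. Lin, X. Guo, and D.X. Zhou, *Distributed learning with regularized least squares*, J. Mach. Learn. Res., 18(92):1–31, 2017.

[8] M. Liu, Z. Shang, and G. Cheng, *How many machines can we use in parallel computing for kernel ridge regression?*, arXiv:1805.09948, 2018.

[9] A. Meterez, P.A. Nair, D. Morwani, C. Pehlevan, and S. Kakade, *Anytime pretraining: Horizon-free learning-rate schedules with weight averaging*, arXiv:2602.03702, 2026.

[10] H.N. Mhaskar, F.J. Narcowich, J. Prestin, and J.D. Ward, *$L^p$ Bernstein estimates and approximation by spherical basis functions*, Math. Comp., 79:1647–1679, 2010.

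[11] S. Minsker, *On some extensions of Bernstein's inequality for self-adjoint operators*, Statist. Probab. Lett., 127:111–119, 2017.

[12] J. Mourtada and L. Rosasco, *An elementary analysis of ridge regression with random design*, C. R. Math., 360:1055–1063, 2022.

[13] L. Pillaud-Vivien, A. Rudi, and F. Bach, *Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes*, Adv. Neural Inf. Process. Syst., 31, 2018.

[14] R. Schaback and H. Wendland, *Inverse and saturation theorems for radial basis function interpolation*, Math. Comp., 71:669–681, 2002.

[15] H. Sun and Q. Wu, *Optimal rates of distributed regression with imperfect kernels*, J. Mach. Learn. Res., 22, 2021.

[16] P. Tarrès and Y. Yao, *Online learning as stochastic approximation of regularization paths: Optimality and almost-sure convergence*, IEEE Trans. Inform. Theory, 60(9):5716–5735, 2014.

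[17] J.A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn., 8(1-2):1–230, 2015.

[18] A.B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[19] J. Wang, W. Wang, and N. Srebro, *Memory and communication efficient distributed stochastic optimization with minibatch-prox*, Conference on Learning Theory, 2017.

[20] Y. Ying and M. Pontil, *Online gradient descent learning algorithms*, Found. Comput. Math., 8(5):561–596, 2008.

[21] H. Zhang, Y. Liu, Q. Chen, and C. Fang, *The optimality of (accelerated) SGD for high-dimensional quadratic optimization*, arXiv:2409.09745, 2024.

[22] Y. Zhang, J.C. Duchi, and M.J. Wainwright, *Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates*, J. Mach. Learn. Res., 16:3299–3340, 2015.

[23] X. Zheng, H. Sun, and Q. Wu, *Regularized least square kernel regression for streaming data*, Commun. Math. Sci., 19(6):1533–1548, 2021.
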